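\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\barr}{bar}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Best approximation pairs in every position]{The largest class of convex sets having best approximation pairs in every position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Any two polyhedra in a Hilbert space have a best approximation pair (BAP), however they are placed. So do any two bounded closed convex sets, and any two hypercylinders. We ask whether there is a largest class of closed convex sets with this property. For classes invariant under affine automorphisms there is one, and we describe it intrinsically by means of transfinite sequences of recession directions. In particular, if each of two closed convex sets has a BAP with all of its own affine copies, then the two sets have a BAP with each other. It suffices to test copies of distortion at most $1+\epsilon$, for any $\epsilon>0$. Congruent copies, however, do not suffice: in infinite dimensions there is no largest class invariant under rigid motions. We also characterize the closed convex subsets of a reflexive Banach space which have a BAP with every closed affine subspace.
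\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
A best approximation pair (BAP) for two subsets $A$ and $B$ of a normed space is a pair $(a,b)\in A\times B$ with $\|a-b\|=\dist(A,B)$. Two unbounded closed convex sets may have no BAP, even in the plane. Reem and Censor \cite[Theorem 5.1]{RC} give thirty-two sufficient conditions for existence. Some of them, such as coercivity, concern the relative position of the sets. Others concern only their shapes: two polyhedra, two hypercylinders, a hyperparaboloid and its directrix hyperplane, affine subspaces of finite dimension or codimension.

In $\R^n$, conditions on convex shapes are explained by the work of Klee \cite{Klee} on closed convex sets without asymptotes. Such sets have closed linear images and are stable under finite intersections and products \cite[Theorem 1, Proposition 6, Corollary 2]{MNS}. Hence any two of them have a BAP.

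In infinite dimensions, the closest general results that we know are of two kinds. Dieudonn\'e's theorem \cite{Dieu} and its extensions to well-positioned sets \cite{AET,MM} treat pairs with no common recession direction, which is a condition on position. The continuous sets of Gale and Klee \cite{GK}, and the slice-continuous sets of Ernst, Th\'era and Z\u{a}linescu \cite{ETZ}, are at positive distance from \emph{every} closed convex set that they miss. This requirement is so strong that lines and half-planes in $\R^2$ fail it.

\subsection{Contributions and motivation}
The list in \cite{RC} invites one to add further shapes. We ask where this process ends. Call a class of closed convex sets a \emph{BAP class} if any two of its members have a BAP.

\medskip
\noindent\emph{Is there a largest BAP class whose members may be put in any position? If so, what are its members?}
\medskip

A union of BAP classes need not be a BAP class, so the existence of a largest one is not a formality. In a Hilbert space the answer depends sharply on the meaning of ``position''.
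\begin{enumerate}[(1)]
\item There is a largest BAP class invariant under affine automorphisms. It consists of the \emph{tame} sets of Definition \ref{def:tame}. For any fixed $\epsilon>0$, a closed convex set is tame if and only if it has a BAP with each of its own affine copies of distortion at most $1+\epsilon$ (Theorem \ref{thm:main} and Corollary \ref{cor:largest}).
\item In infinite dimensions this fails for $\epsilon=0$, and there is no largest BAP class invariant under isometries (Theorem \ref{thm:rigid}).
\end{enumerate}
The existence part of (1) holds in every reflexive space (Theorem \ref{thm:exist}). Polyhedra, convex hypercylinders and hyperparaboloids are tame, and so are finite intersections of tame sets (Theorem \ref{thm:list}). On the way we characterize the closed convex sets without asymptotes in reflexive spaces (Theorem \ref{thm:flats}). Unlike in $\R^n$, two such sets may have no BAP. To our knowledge these infinite-dimensional characterizations are new.

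\subsection{Paper layout}
Section \ref{sec:prelim} fixes the terminology. Section \ref{sec:aux} defines tame sets and states six lemmas, which are proved in the Appendix. Section \ref{sec:exist} treats existence, Section \ref{sec:max} treats maximality, and Section \ref{sec:ex} contains examples.

\section{Preliminaries}\label{sec:prelim}
Throughout, $X$ is a real reflexive Banach space, $H$ is a real Hilbert space, and convex sets are nonempty. Separability is not assumed. A \emph{flat} is a closed affine subspace. An \emph{affine copy} of $A$ is a set $TA+x$, where $T$ is a bounded linear bijection of the space. We call $\|T\|\,\|T^{-1}\|$ its \emph{distortion}, and we call the copy \emph{congruent} if $T$ is an isometry.

For a convex set $C$, put
\[
\rec C:=\{v\mid C+tv\subseteq C\text{ for all }t\ge0\},\qquad \lin C:=\rec C\cap(-\rec C),
\]
and let $\barr C$ be the cone of all $f\in X^*$ which are bounded above on $C$. We use the following standard facts.
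\begin{enumerate}[(F1)]
\item If $C$ is closed, $c_n\in C$, $0<t_n\to0$ and $t_nc_n\to v$ weakly, then $v\in\rec C$. In particular, the direction of any half-line in $C$ belongs to $\rec C$.
\item If $C$ is closed, then $\lin C$ is the common kernel of the members of $\barr C$.
\item Let $Q_V:X\to X/V$ be the quotient map by a closed subspace $V$. Then $Q_V(C)$ is closed if and only if $C+V$ is closed. Also, $Q_Vv\in\rec Q_V(C)$ if and only if $v\in\rec(C+V)$.
\item An infinite-dimensional reflexive space contains a weakly null sequence of unit vectors, and every such sequence has a basic subsequence (the Bessaga--Pe\l czy\'nski selection principle, see \cite[Chapter 1]{AK}). The closed spans of the tails of a basic sequence intersect in $\{0\}$.
\end{enumerate}

A sequence $(c_n)$ is \emph{escaping} if $\|c_n\|\to\infty$ and $c_n/\|c_n\|\to0$ weakly. A set is \emph{narrow} if it contains no escaping sequence. This is the asymptotic condition behind the well-positioned and finitely well-positioned sets of \cite{AET,MM}. It passes to subsets and to affine copies. Every set lying within a bounded distance of a finite-dimensional subspace is narrow.

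A closed convex set $A$ is \emph{asymptote-free} if $A+M$ is closed for every closed subspace $M$. Equivalently, $A$ meets every flat at distance zero from it. This property passes to affine copies and, by (F3), to images under quotient maps.

\section{Auxiliary results}\label{sec:aux}

\begin{defin}\label{def:flag}
Let $A\subseteq X$ be closed and convex, and let $(v_\alpha)_{\alpha<\lambda}$ be a family of vectors indexed by an ordinal $\lambda\geq0$. For $\alpha\le\lambda$ put
\[
L_\alpha:=\spn\{v_\beta\mid\beta<\alpha\},\qquad V_\alpha:=\overline{L_\alpha}.
\]
The family is a \emph{flag} of $A$ if $v_\alpha\in\rec(A+V_\alpha)\setminus V_\alpha$ for every $\alpha<\lambda$. We write $L:=L_\lambda$ and $V:=V_\lambda$.
\end{defin}

Thus one picks a recession direction, factors it out, and repeats. The empty family is a flag, with $V=\{0\}$, and initial segments of flags are flags. The vectors of a flag are distinct, so a flag cannot be extended indefinitely. Hence any two closed convex sets $A,B$ have a \emph{maximal common flag}, that is, a flag of both sets for which
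\[
\rec(A+V)\cap\rec(B+V)=V.
\]

\begin{defin}\label{def:tame}
A closed convex set $A\subseteq X$ is \emph{tame} if every flag of $A$ satisfies:
\begin{enumerate}[\rm(T1)]
\item $A+L$ is closed;
\item $Q_V(A)$ is narrow, or $\lin(A+V)$ has finite codimension in $X$.
\end{enumerate}
\end{defin}

Condition (T1) involves the algebraic span $L$. It says that $A+V$ is closed and that $A+L=A+V$. Affine copies of tame sets are tame.

The first three lemmas are elementary. For Lemma \ref{lem:transl} compare \cite[Theorem 5.1(ii),(xix)]{RC}. Lemma \ref{lem:dieu} is a known form of Dieudonn\'e's criterion; compare \cite{Dieu,AET,MM}.

\begin{lem}\label{lem:transl}
Let $A,B\subseteq X$ be convex. Then $A$ and $B+x$ have a BAP for every $x\in X$ if and only if $A-B$ is closed.
\end{lem}

\begin{lem}\label{lem:mirror}
Let $A\subseteq H$ be convex and let $R$ be the orthogonal reflection in a flat $M$. If $A$ and $RA$ have a BAP, then so do $A$ and $M$.
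\end{lem}

\begin{lem}\label{lem:dieu}
Let $C,D\subseteq X$ be closed and convex, with $\rec C\cap\rec D=\{0\}$. If one of them is narrow, then $C-D$ is closed.
\end{lem}

\begin{lem}\label{lem:inv}
Let $(v_\alpha)_{\alpha<\lambda}$ be a common flag of $A$ and $B$. Then $A-B+V=A-B$ in each of the following cases: $\lambda$ is finite; $A$ is tame; $A-B$ is closed.
\end{lem}

The last two lemmas are the tools for proving that (T2) and (T1), respectively, are necessary.

\begin{lem}\label{lem:dich}
If $C\subseteq X$ is asymptote-free, then $C$ is narrow or $\lin C$ has finite codimension.
\end{lem}

\begin{lem}\label{lem:twist}
Let $(e_n)_{n\ge0}$ be an orthonormal sequence in $H$ with closed span $E$, and let $\delta>0$. There is a bounded linear operator $G$ on $H$ such that:
\begin{enumerate}[\rm(i)]
\item $G=0$ on $E^\perp$, and $Ge_n\in\spn\{e_j\mid j>n\}$ for every $n$;
\item $\|\exp(G)\|\le e^\delta$ and $\|\exp(-G)\|\le e^\delta$;
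\item the unit vectors $w_m:=m^{-1/2}\sum_{k=m}^{2m-1}e_{2k}$ satisfy $\|\exp(G)w_m+w_m\|\to0$.
\end{enumerate}
\end{lem}

\section{Existence in reflexive spaces}\label{sec:exist}

\begin{thm}\label{thm:flats}
For a closed convex set $A\subseteq X$ the following are equivalent:
\begin{enumerate}[\rm(a)]
\item $A$ has a BAP with every flat;
\item $A$ is asymptote-free;
\item for every flag of $A$, the set $A+V$ is closed and {\rm(T2)} holds.
\end{enumerate}
In particular, tame sets are asymptote-free.
\end{thm}

\begin{proof}
Lemma \ref{lem:transl} gives (a)$\Leftrightarrow$(b). For (b)$\Rightarrow$(c), apply Lemma \ref{lem:dich} to the asymptote-free set $Q_V(A)$.

Assume (c) and let $M$ be a closed subspace. Choose a flag of $A$ which lies in $M$ and cannot be extended within $M$. Then $V\subseteq M$ and $\rec(A+V)\cap M=V$. The sets $C:=Q_V(A)$ and $D:=Q_V(M)$ are closed, and $\rec C\cap D=\{0\}$. If $C$ is not narrow, then $\lin C$ has finite codimension. Since $D\cap\lin C=\{0\}$, the subspace $D$ is then finite-dimensional, hence narrow. In either case $C-D$ is closed by Lemma \ref{lem:dieu}, and so is its preimage $A+M$.
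\end{proof}

\begin{thm}\label{thm:exist}
Let $A,B\subseteq X$ be asymptote-free.
\begin{enumerate}[\rm(i)]
\item For every maximal common flag of $A$ and $B$, the set $A-B+V$ is closed.
\item If $A$ is tame, then $A-B$ is closed, and so $A$ and $B$ have a BAP.
\end{enumerate}
In particular, the tame sets form a BAP class.
\end{thm}

\begin{proof}
The sets $C:=Q_V(A)$ and $D:=Q_V(B)$ are closed, and maximality gives $\rec C\cap\rec D=\{0\}$. Suppose that neither is narrow. By Lemma \ref{lem:dich}, $\lin C$ and $\lin D$ have finite codimension. They intersect in $\{0\}$, so $X/V$ is finite-dimensional. But then all its subsets are narrow, a contradiction. Thus Lemma \ref{lem:dieu} applies, and $A-B+V=Q_V^{-1}(C-D)$ is closed. Part (ii) follows from (i) and Lemmas \ref{lem:inv} and \ref{lem:transl}.
\end{proof}

\begin{thm}\label{thm:list}
The following subsets of $X$ are tame:
\begin{enumerate}[\rm(i)]
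\item polyhedra, that is, nonempty finite intersections of closed half-spaces;
\item sets $K+P$, where $K$ is bounded, closed and convex, and $P$ is a polyhedron in a finite-dimensional subspace $F$;
\item when $X=Y\times\R$, epigraphs of continuous convex functions $\varphi:Y\to\R$ such that $\varphi(y)/\|y\|\to\infty$ as $\|y\|\to\infty$;
\item nonempty finite intersections of tame sets.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Write $A=\Phi^{-1}(P)$, where $\Phi:X\to\R^m$ is a bounded linear surjection and $P$ is a polyhedron. For any linear subspace $L$, the set $A+L=\Phi^{-1}(P+\Phi L)$ is closed, and its lineality space contains $\ker\Phi$.

(ii) If $V$ is a subspace of $F$, then $K+P+V$ is closed, being the sum of a weakly compact set and a closed convex set. It lies within a bounded distance of $F$. Hence its recession cone lies in $F$ and its image in $X/V$ is narrow. By induction every flag lies in $F$, so it is finite and $L=V$. Both conditions follow.

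(iii) The function $\varphi$ is bounded below. If $(y_n,t_n)$ lies in the epigraph $A$ and tends to infinity in norm, then $t_n\to\infty$ and $y_n/t_n\to0$. So $A$ is narrow and $\rec A=\{0\}\times[0,\infty)$. This settles the empty flag. For every other flag, $A+L=X$.

(iv) Let $C=A\cap B\neq\emptyset$ with $A,B$ tame, and let $(v_\alpha)_{\alpha<\lambda}$ be a flag of $C$. We prove by induction on $\alpha\le\lambda$ that $(v_\beta)_{\beta<\alpha}$ is a flag of both $A$ and $B$, and that
\begin{equation}\label{eq:cap}
C+L_\alpha=(A+L_\alpha)\cap(B+L_\alpha).
\end{equation}
The case $\alpha=0$ is trivial, and at a limit ordinal one takes increasing unions.

Suppose that the claim holds for some $\alpha<\lambda$. By tameness the three sums in \eqref{eq:cap} are closed, so each is unchanged when $L_\alpha$ is replaced by $V_\alpha$. Now $C+V_\alpha$ contains a half-line in the direction $v_\alpha$. By (F1), $v_\alpha$ belongs to $\rec(A+V_\alpha)$ and to $\rec(B+V_\alpha)$. Consequently, if $x\in(A+L_{\alpha+1})\cap(B+L_{\alpha+1})$, then $x+tv_\alpha$ belongs to the right-hand side of \eqref{eq:cap} for large $t$. Thus $x\in C+L_{\alpha+1}$. The reverse inclusion is obvious, and the induction is complete.

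For $\alpha=\lambda$ we obtain (T1) and $C+V=(A+V)\cap(B+V)$. If $Q_V(A)$ or $Q_V(B)$ is narrow, so is its subset $Q_V(C)$. Otherwise $\lin(C+V)$ contains $\lin(A+V)\cap\lin(B+V)$, which has finite codimension.
\end{proof}

For symmetric sets the flags can be eliminated.

\begin{cor}\label{cor:sym}
A centrally symmetric closed convex set $A\subseteq X$ is asymptote-free if and only if it is tame, and this holds if and only if $A=K+N$, where $K$ is bounded, closed and convex and $N$ is a closed subspace of finite dimension or finite codimension.
\end{cor}

\begin{proof}
Let $A=-A$ be asymptote-free, and put $N:=\lin A=\rec A$. Since $N\subseteq A$, Lemma \ref{lem:dich} and (F4) show that $N$ has finite dimension or codimension. The set $Q_N(A)$ has recession cone $\{0\}$. By Lemma \ref{lem:dich} it is narrow or lies in a finite-dimensional space, so it is narrow in either case. By (F1) and reflexivity it is bounded. Hence $A=K+N$, where $K$ is the intersection of $A$ with a large closed ball.

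Conversely, if $\dim N<\infty$, then $K+N$ is tame by Theorem \ref{thm:list}(ii). If $\dim X/N<\infty$, then (T2) is automatic, and $K+N+L$ is the preimage of the closed set $Q_N(K)+Q_N(L)$.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item For closed convex sets in real spaces, Theorems \ref{thm:flats}--\ref{thm:list} contain parts (xxii), (xxiii), (xxv), (xxvii) and (xxxii) of \cite[Theorem 5.1]{RC}, and part (xxviii) for convex bases. They also allow the tame shapes appearing there to be mixed, intersected and moved independently.
\item Factoring out one recession direction at a time is a classical device in $\R^n$; see, for example, the proof of \cite[Theorem 1]{MNS}. In $\R^n$, Theorem \ref{thm:list}(iv) is due to Klee \cite[Theorem 4]{Klee}. The issues peculiar to infinite dimensions are the limit ordinals and the alternative (T2).
\item Reflexivity cannot be dropped. By James' theorem, every nonreflexive Banach space contains a point and a closed hyperplane without a BAP \cite[Remark 5.2(ii)]{RC}.
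\end{enumerate}
\end{remark}

\section{Maximality in Hilbert spaces}\label{sec:max}

\begin{thm}\label{thm:main}
Let $A\subseteq H$ be closed and convex, and let $\epsilon>0$. The following are equivalent:
\begin{enumerate}[\rm(a)]
\item $A$ is tame;
\item $A$ has a BAP with every flat and with every asymptote-free set;
\item $A$ has a BAP with each of its affine copies;
\item $A$ has a BAP with each of its affine copies of distortion at most $1+\epsilon$.
\end{enumerate}
\end{thm}

\begin{proof}
Theorems \ref{thm:flats} and \ref{thm:exist} give (a)$\Rightarrow$(b). Under (b), the set $A$ and its affine copies are asymptote-free, which gives (c). Clearly (c)$\Rightarrow$(d).

Assume (d). Mirror images have distortion $1$, so $A$ has a BAP with every flat by Lemma \ref{lem:mirror}. By Theorem \ref{thm:flats}, it remains to prove that $A+L=A+V$ for every flag.

Suppose not, and take a flag of least length $\lambda$ for which this fails. Clearly $\lambda\ne0$. Since $L_{\alpha+1}=L_\alpha+\R v_\alpha$ and $V_{\alpha+1}=V_\alpha+\R v_\alpha$, minimality shows that $\lambda$ is a limit ordinal and that $A+L=\bigcup_{\alpha<\lambda}(A+V_\alpha)$. After translating $A$, we may assume that $0\in(A+V)\setminus(A+L)$. Thus there is a point $a_0\in A\cap V$, while
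\begin{equation}\label{eq:miss}
A\cap V_\alpha=\emptyset\qquad(\alpha<\lambda).
\end{equation}
We shall construct a nearly isometric copy $TA$ which has the same flag but for which $A-TA$ cannot contain $V$.

\smallskip
\emph{Step 1: separating vectors.} For $n\ge0$ put $\rho_n:=\|a_0\|+n$ and $A_n:=\{a\in A\mid\|a\|\le\rho_n\}$. These sets are convex and weakly compact. Set $\alpha_0:=0$, and suppose that $\alpha_n<\lambda$ has been chosen. By \eqref{eq:miss} and the separation theorem there is $f_n\perp V_{\alpha_n}$ such that $\langle f_n,a\rangle>0$ for all $a\in A_n$. Let $g_n$ be the orthogonal projection of $f_n$ onto $V$. Then $g_n\perp V_{\alpha_n}$ and
\begin{equation}\label{eq:pos}
\langle g_n,a\rangle>0\qquad(a\in A_n\cap V).
\end{equation}
Taking $a=a_0$ shows that $g_n\ne0$, so we may normalize $\|g_n\|=1$.

The projections of $g_n$ onto $V_\alpha$ tend to $g_n$ as $\alpha\uparrow\lambda$. Normalizing one of them, we find $\alpha_{n+1}$ with $\alpha_n<\alpha_{n+1}<\lambda$ and a unit vector $e_n$ such that
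\begin{equation}\label{eq:en}
e_n\in V_{\alpha_{n+1}}\cap V_{\alpha_n}^\perp,\qquad\|e_n-g_n\|\le2^{-n}.
\end{equation}
The sequence $(e_n)$ is orthonormal, and its closed span $E$ lies in $V$.

\smallskip
\emph{Step 2: a copy with the same flag.} Take $G$ and $(w_m)$ from Lemma \ref{lem:twist}, with $e^{2\delta}\le1+\epsilon$. Both $G$ and $G^*$ map into $E$ and vanish on $E^\perp$. Define
\[
T:=\exp(G^*)\ \text{ on }V,\qquad T:=-I\ \text{ on }V^\perp.
\]
Then $T$ is invertible and $\|T\|\,\|T^{-1}\|\le1+\epsilon$.

We claim that $G^*v_\alpha\in V_\alpha$ for every $\alpha<\lambda$. Indeed, $G^*v_\alpha=\sum_n\langle v_\alpha,Ge_n\rangle e_n$. If the $n$th coefficient is nonzero, then $\langle v_\alpha,e_j\rangle\ne0$ for some $j>n$. Since $e_j\perp V_{\alpha_j}$, this forces $\alpha_j\le\alpha$. Hence $e_n\in V_{\alpha_{n+1}}\subseteq V_{\alpha_j}\subseteq V_\alpha$, which proves the claim.

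It follows that $G^*V_\alpha\subseteq V_\alpha$, and therefore $TV_\alpha=V_\alpha$ and $Tv_\alpha-v_\alpha\in V_\alpha$. As $Tv_\alpha\in\rec(TA+V_\alpha)$, we get $v_\alpha\in\rec(TA+V_\alpha)$. So $(v_\alpha)_{\alpha<\lambda}$ is a common flag of $A$ and $TA$.

\smallskip
\emph{Step 3: a category argument.} By (d) and Lemma \ref{lem:transl}, the set $A-TA$ is closed. By Lemma \ref{lem:inv} it is invariant under translations by $V$. It contains $a_0-Ta_0\in V$, so it contains $V$. Thus $V$ is the increasing union of the closed convex sets
\[
S_r:=(A_r-TA_r)\cap V\qquad(r\in\N).
\]
By Baire's theorem some $S_r$ has an interior point $x_0$ relative to $V$. Increase $r$ so that also $-x_0\in S_r$. By convexity there is $\eta>0$ such that
\begin{equation}\label{eq:ball}
\{x\in V\mid\|x\|\le\eta\}\subseteq S_r.
\end{equation}

\smallskip
\emph{Step 4: the contradiction.} Let $x=a-Ta'\in S_r$, with $a,a'\in A_r$. Because $x\in V$ and $T=-I$ on $V^\perp$, the $V^\perp$-components of $a$ and $a'$ cancel. Hence $(a+a')/2\in A_r\cap V$. By \eqref{eq:pos} and \eqref{eq:en},
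\[
\langle e_n,a+a'\rangle\ge-2^{1-n}\rho_r\qquad(n\ge r).
\]
Summing gives $\langle w_m,a+a'\rangle\ge-4^{1-m}\rho_r$ for $m>r$. Since $T^*w_m=\exp(G)w_m$, we obtain
\begin{align*}
\langle w_m,x\rangle&=\langle w_m,a+a'\rangle-\langle\exp(G)w_m+w_m,a'\rangle\\
&\ge-\rho_r\bigl(4^{1-m}+\|\exp(G)w_m+w_m\|\bigr).
\end{align*}
This bound holds for every $x\in S_r$, and its right-hand side tends to $0$. By \eqref{eq:ball} we may take $x=-\eta w_m$, for which the left-hand side equals $-\eta$. This is impossible for large $m$.
\end{proof}

\begin{cor}\label{cor:largest}
The tame subsets of $H$ form a BAP class which is invariant under affine automorphisms and contains every other such class. In particular, if each of two closed convex sets has a BAP with all of its own affine copies, then they have a BAP with each other.
\end{cor}

\begin{proof}
Combine Theorems \ref{thm:exist} and \ref{thm:main}.
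\end{proof}

The next theorem shows that the distortion in Theorem \ref{thm:main}(d) cannot be removed.

\begin{thm}\label{thm:rigid}
Let $\dim H=\infty$ and $\epsilon>0$. There are asymptote-free sets $A,B\subseteq H$ such that:
\begin{enumerate}[\rm(i)]
\item each of $A$ and $B$ has a BAP with every one of its own congruent copies;
\item $B$ is an affine copy of $A$ of distortion at most $1+\epsilon$;
\item $\dist(A,B)\ge1$, and $A$ and $B$ have no BAP.
\end{enumerate}
Consequently, $H$ has no largest BAP class invariant under surjective isometries.
\end{thm}

\begin{proof}
Take an orthonormal sequence $(e_k)_{k\ge1}$ whose closed span $E$ is not all of $H$. Write $x_k:=\langle x,e_k\rangle$ and $E_m:=\spn\{e_1,\dots,e_m\}$, with $E_0=\{0\}$. Consider the closed convex set
\begin{equation}\label{eq:A}
A:=\Bigl\{x\in E\Bigm| x_k\ge2^{-k}\sum_{j>k}x_j^2\ \text{ for all }k\ge1\Bigr\}.
\end{equation}

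\emph{Step 1: $A$ is asymptote-free but not tame.} By adjusting $x_m,x_{m-1},\dots,x_1$ in this order, one sees that $A+E_m$ is the closed set of all $x\in E$ satisfying the inequalities with $k>m$. Its projection onto $E_m^\perp$ contains the half-line $[0,\infty)e_{m+1}$. Every point $x$ of this projection satisfies
\[
\|x-x_{m+1}e_{m+1}\|^2\le2^{m+1}x_{m+1},
\]
so $x/\|x\|\to e_{m+1}$ as $\|x\|\to\infty$. Hence the projection is narrow and
\[
\rec(A+E_m)=E_m+[0,\infty)e_{m+1}.
\]
Moreover $A+E=E$. The flags of $A$ are therefore the finite or infinite sequences $v_0,v_1,\dots$ with
\begin{equation}\label{eq:flags}
v_m\in E_m+(0,\infty)e_{m+1}.
\end{equation}
All of them satisfy Theorem \ref{thm:flats}(c), so $A$ is asymptote-free. For an infinite flag, $A+L=\bigcup_m(A+E_m)$ is dense in $E$, and each of its points has only finitely many negative coordinates. So $A$ is not tame, either in $H$ or in $E$.

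\smallskip
\emph{Step 2: $A-A=E$.} Given $y\in E$, define $x\in E$ by $x_k:=|y_k|+2^{-k}$. The $k$th coordinates of $x$ and $x+y$ are at least $2^{-k}$, and the tails of both vectors tend to zero. Hence both vectors lie in $A+E_m$ for large $m$. By Lemma \ref{lem:inv} for a finite flag, $y\in A-A+E_m=A-A$.

\smallskip
\emph{Step 3: every affine copy of $A$ has a BAP with each of its own congruent copies.} By Lemma \ref{lem:transl} it suffices to show that $C-UC$ is closed, where $C=TA$, the operator $T$ is a bounded linear bijection, and $U$ is a surjective linear isometry. Both $C$ and $UC$ are asymptote-free. Take a maximal common flag. If it is finite, then $C-UC$ is closed by Theorem \ref{thm:exist}(i) and Lemma \ref{lem:inv}.

Suppose that it is infinite. Let $(u_k)$ be the Gram--Schmidt orthonormalization of $(Te_k)$. By \eqref{eq:flags}, every infinite flag of $C$ has orthonormalization $(u_k)$, and every infinite flag of $UC$ has orthonormalization $(Uu_k)$. Hence $Uu_k=u_k$ for all $k$, so $U$ is the identity on $TE\supseteq C$. By Step 2, $C-UC=C-C=TE$, which is closed.

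\smallskip
\emph{Step 4: the set $B$.} Apply Theorem \ref{thm:main} in the Hilbert space $E$. It yields an affine copy $TA+x\subseteq E$, of distortion at most $1+\epsilon$, which has no BAP with $A$. Extend $T$ to $H$ by $\|T\|I$ on $E^\perp$; this does not change the distortion. Let $u\in E^\perp$ be a unit vector and put $B:=TA+x+u$. Adding $u$ increases all squared distances from points of $A$ by $1$. So (ii) and (iii) hold, and (i) follows from Step 3.

Finally, the congruent copies of $A$ form a BAP class invariant under surjective isometries, and so do those of $B$. No BAP class contains both.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item In $\R^n$ all flags are finite, so tame and asymptote-free sets coincide. By Lemma \ref{lem:mirror}, mirror images alone then suffice in Theorem \ref{thm:main}. This finite-dimensional statement also follows readily from \cite{Klee,MNS}.
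\item In infinite dimensions, Theorem \ref{thm:rigid} shows that two asymptote-free sets may have no BAP. So tameness of one of the sets cannot be omitted from Theorem \ref{thm:exist}(ii).
\item Maximality has been proved only in Hilbert spaces. Its proof needs the reflections of Lemma \ref{lem:mirror} and the operators of Lemma \ref{lem:twist}. We do not know in which other reflexive spaces Corollary \ref{cor:largest} holds.
\end{enumerate}
\end{remark}

\section{Examples and counterexamples}\label{sec:ex}

\begin{example}
The positive cone of $\ell_2$ contains no line and contains the escaping sequence $(ne_n)$. By Lemma \ref{lem:dich} it is not asymptote-free. By Theorem \ref{thm:flats} and Lemma \ref{lem:mirror}, it has no BAP with one of its mirror images. The same conclusion holds for every unbounded closed convex subset of $H$ containing no half-line, since such a set is not narrow by (F1).
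\end{example}

\begin{example}
Flags of every countable length are needed for tame sets. Let $\lambda$ be a countable ordinal, let $c:\lambda\to\N$ be injective, and for $\gamma\le\lambda$ put
\[
D_\gamma:=\Bigl\{x\in\ell_2(\lambda)\Bigm| x_\alpha\ge\sum_{\beta>\alpha}x_\beta^2-c(\alpha)\ \text{ whenever }\gamma\le\alpha<\lambda\Bigr\}.
\]
These sets are closed and convex, and $D_\lambda$ is the whole space. Let $A:=D_0$. We claim that
\[
A+\spn\{e_\alpha\mid\alpha<\gamma\}=D_\gamma .
\]
The inclusion $\subseteq$ is clear. Conversely, any vector violates only finitely many of the inequalities defining $A$. Starting from $x\in D_\gamma$, repair the inequality with the largest violated index $\alpha<\gamma$ by increasing $x_\alpha$, and repeat. The largest violated index strictly decreases, so we reach $A$ in finitely many steps.

As in Step 1 of the proof of Theorem \ref{thm:rigid}, for $\gamma<\lambda$ the projection of $D_\gamma$ onto the coordinates $\alpha\ge\gamma$ is narrow and has recession cone $[0,\infty)e_\gamma$. By induction, every flag of $A$ satisfies
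\[
V_\gamma=\overline{\spn}\{e_\alpha\mid\alpha<\gamma\},\qquad A+L_\gamma=D_\gamma .
\]
Thus $A$ is tame, and every flag which cannot be extended has length exactly $\lambda$. For $\lambda=\omega$, this set has the same flags as the set \eqref{eq:A}, up to relabelling. Only (T1) at the limit ordinal tells them apart.
\end{example}

\section*{Appendix}
Here we prove the lemmas of Section \ref{sec:aux}.

\begin{proof}[Proof of Lemma \ref{lem:transl}]
The sets $A$ and $B+x$ have a BAP exactly when $x$ has a nearest point in $A-B$. If every $x$ has one, then $A-B$ is closed. Conversely, every point of a reflexive space has a nearest point in a given closed convex set.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mirror}]
We have $\|a-Ra\|=2\dist(a,M)$ for every $a$, so $\dist(A,RA)\le2\dist(A,M)$. Let $(a,Rb)$ be a BAP, with $a,b\in A$, and put $c:=(a+b)/2\in A$. Since $R$ is an affine isometric involution,
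\[
2\dist(c,M)=\|c-Rc\|\le\tfrac12\|a-Rb\|+\tfrac12\|b-Ra\|=\dist(A,RA).
\]
Thus $c$ and its projection onto $M$ form a BAP for $A$ and $M$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dieu}]
By symmetry we may assume that $C$ is narrow. Let $c_n-d_n\to x$, with $c_n\in C$ and $d_n\in D$. If $(c_n)$ is unbounded, then along a subsequence $\|c_n\|\to\infty$ and $c_n/\|c_n\|$ converges weakly to some $v$. Narrowness gives $v\ne0$. But $d_n/\|c_n\|$ has the same weak limit, so $v\in\rec C\cap\rec D$ by (F1), a contradiction. Hence $(c_n)$ is bounded, and a subsequence converges weakly to some $c\in C$. Then $c-x\in D$, so $x\in C-D$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inv}]
Put $S:=A-B$. We show by induction that $S+V_\alpha=S$ for $\alpha\le\lambda$. If this holds for some $\alpha<\lambda$, then $S=(A+V_\alpha)-(B+V_\alpha)$. Since $v_\alpha$ is a recession direction of both terms, both $v_\alpha$ and $-v_\alpha$ lie in $\rec S$. Thus $S+V_{\alpha+1}=S$. This settles the case of finite $\lambda$.

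At a limit ordinal $\alpha$, the induction hypothesis gives $S+L_\alpha=S$. If $S$ is closed, then $S+V_\alpha=S$ follows by taking limits. If $A$ is tame, it follows from $A+V_\alpha=A+L_\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dich}]
Suppose that $C$ contains an escaping sequence $(c_n)$ and that $\lin C$ has infinite codimension. By (F2), $\barr C$ has infinite-dimensional span.

\smallskip
\emph{Step 1: reduction to a separable space.} Let $W\subseteq X^*$ be a separable closed subspace containing a norming functional for each $c_n$ and infinitely many linearly independent members of $\barr C$. Let $Z\subseteq X$ be the annihilator of $W$. By reflexivity $(X/Z)^*=W$, so $X/Z$ is separable. The set $Q_Z(C)$ is asymptote-free, and its barrier cone $W\cap\barr C$ has infinite-dimensional span. Also $\|Q_Zc_n\|=\|c_n\|$, so $(Q_Zc_n)$ is escaping. We may therefore assume that $X$ and $X^*$ are separable. Put $N:=\lin C$ and translate so that $0\in C$.

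\smallskip
\emph{Step 2: exposing a translate of $N$.} We adapt the classical link, going back to Mazur and \v{S}mulian, between differentiability of a support function and uniqueness of the maximizer. Rescaling a dense sequence in $\barr C$, choose functionals $f_k$, $k\ge1$, with common kernel $N$ and with $\|f_k\|\le2^{-k}$ and $\sup_Cf_k\le2^{-k}$. For $t\in[0,1]^{\N}$ put
\[
\psi(t):=\sup_{c\in C}\sum_kt_kf_k(c)\in[0,1].
\]
This function is convex. It is lower semicontinuous in the product topology, hence Borel. As a function of any one coordinate it is differentiable outside a countable set. By Fubini's theorem for the product of Lebesgue measures, there is $t\in(0,1)^{\N}$ at which all partial derivatives of $\psi$ exist.

Put $f:=\sum_kt_kf_k$. Since $C+\ker f$ is closed, so is $f(C)$. Hence $f$ attains its supremum on $C$. If $c$ is a maximizer, then $f_k(c)$ is a subgradient of $\psi$ at $t$ in the $k$th variable, so $f_k(c)=\partial_k\psi(t)$. Any two maximizers therefore differ by an element of $N$. Translating a maximizer to $0$, we obtain $C\cap\ker f=N$. Consequently, for every closed subspace $M\subseteq\ker f$,
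\begin{equation}\label{eq:face}
(C+M)\cap\ker f=N+M.\tag{A.1}
\end{equation}
In particular, $N+M$ is closed.

\smallskip
\emph{Step 3: $N$ is finite-dimensional.} Otherwise we can use the usual construction of two subspaces with a nonclosed sum. Take a basic sequence in $N$, with closed span $E$ and coordinate functionals $l_n\in E^*$. Since $N$ has infinite codimension in $\ker f$, there are $z_n\in\ker f$, linearly independent modulo $N$, with $\sum_n\|l_n\|\,\|z_n\|<1$. The operator $Kx:=\sum_nl_n(x)z_n$ on $E$ is compact and $\|K\|<1$. Hence $M:=\{x+Kx\mid x\in E\}$ is a closed subspace of $\ker f$. But $Q_N(M)$ is the range of $Q_NK$, a compact operator of infinite rank, so it is not closed. Thus $N+M$ is not closed, a contradiction.

\smallskip
\emph{Step 4: the contradiction.} A weakly null sequence of unit vectors is eventually bounded away from the finite-dimensional space $N$. So escaping sequences remain escaping in $X/N$. Passing to this quotient, we may assume that $N=\{0\}$ and $C\cap\ker f=\{0\}$. As $C$ is unbounded, $f\ne0$. Choose $e$ with $f(e)=1$ and a nonzero $y\in\ker f$.

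Let $(c_n)$ be escaping in $C$. Since $f(c_n)/\|c_n\|\to0$, there are numbers $0<r_n\le\|c_n\|$ with $r_n\to\infty$ and $r_nf(c_n)/\|c_n\|\to0$. Replacing $c_n$ by $r_nc_n/\|c_n\|\in C$, we may assume that $f(c_n)\to0$. Put
\[
m_n:=c_n-f(c_n)e-y\in\ker f.
\]
The sequence $(m_n)$ is escaping. By (F4) it has a subsequence whose closed span $M$ does not contain $y$. Along that subsequence, $c_n-m_n\in C+M$ and $c_n-m_n\to y$. Since $C+M$ is closed, \eqref{eq:face} gives $y\in M$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:twist}]
We use the classical polynomials which show that harmonic conjugation is unbounded in the uniform norm. Identify $E$ with the complex Hardy space $H^2$ of the unit circle, regarded as a real Hilbert space, by setting $e_{2k}=z^k$ and $e_{2k+1}=iz^k$. For $p\ge1$ put
\[
s_p:=\sum_{k=1}^p\frac1k,\qquad F(z):=\frac{i\pi}{s_p}\sum_{k=1}^p\frac{z^k}{k}.
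\]
Then $F(0)=0$, $F(1)=i\pi$, and
\[
\operatorname{Re}F(e^{i\theta})=-\frac{\pi}{s_p}\sum_{k=1}^p\frac{\sin k\theta}{k}.
\]
The sums $\sum_{k=1}^p(\sin k\theta)/k$ are bounded uniformly in $p$ and $\theta$ \cite{Zyg}, whereas $s_p\to\infty$. Fix $p$ so large that $|\operatorname{Re}F|\le\delta$ on the circle.

Let $G$ be multiplication by $F$ on $E$, and zero on $E^\perp$. Property (i) holds because $F$ is a polynomial vanishing at $0$. The operators $\exp(\pm G)$ act as multiplication by $e^{\pm F}$ on $E$ and as the identity on $E^\perp$, which gives (ii). Finally, $w_m=m^{-1/2}\sum_{k=m}^{2m-1}z^k$, so $|w_m|^2$ is a Fej\'er kernel. By Fej\'er's theorem,
\[
\|\exp(G)w_m+w_m\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\bigl|e^{F(e^{i\theta})}+1\bigr|^2\,|w_m(e^{i\theta})|^2\,d\theta\longrightarrow|e^{i\pi}+1|^2=0.\qedhere
\]
\end{proof}

\end{document}
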